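# The Fixed-Parameter Approximability of Weakly Modular Maximization and Sparse Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone set function is weakly modular if its submodularity ratio $\gamma$ and supermodularity ratio $\beta$ are bounded away from zero. Sakaue asked whether $\beta$ allows a better guarantee than the greedy factor $1-e^{-\gamma}$, and how expensive near-optimal solutions are. We determine the best ratio that fixed-parameter algorithms can achieve when choosing $k$ of $d$ elements. For all $\gamma,\beta\in(0,1]$, it is

$$\max\{\beta\gamma,\ (1-\beta\gamma)(1-e^{-\gamma})+\beta\gamma^2\}.$$

Every smaller ratio is attained with $2^{O(k)}d$ value queries, and every larger one requires $(d/k)^{\Omega(k)}$ queries. We also settle the corresponding question for $\ell_0$-constrained least squares with normalized columns and smallest $2k$-sparse eigenvalue $\mu$. Under the randomized exponential time hypothesis, the best fixed-parameter factor for the residual is $1/(2\mu-1)$ when $\mu>1/2$. When $\mu<1/2$, even noiseless instances are not fixed-parameter tractable.

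## 1 Introduction

This paper concerns the problem

$$\text{maximize}_{S\subseteq[d]}\ F(S)\quad\text{subject to}\quad |S|\le k,\tag{1}$$

where $F$ is monotone, has submodularity ratio at least $\gamma$, and has supermodularity ratio at least $\beta$. Sakaue [23] called such functions weakly modular. They arise from the sparse minimization problem

$$\text{minimize}_{x\in\mathbb R^d}\ l(x)\quad\text{subject to}\quad\|x\|_0\le k.\tag{2}$$

Indeed, restricted strong convexity and smoothness of $l$ bound both ratios of $F(S)=l(0)-\min_{\operatorname{supp}(x)\subseteq S}l(x)$ [4, 10, 23].

For (1), greedy selection achieves $1-e^{-\gamma}$ [9], and taking the $k$ best singletons achieves $\beta\gamma$ (see [19]). Sakaue showed that $1-1/e$ cannot be beaten when $\gamma=1$ and $\beta\approx1/2$, provided the ratios are imposed only on sets of size $k$. The case where they hold on the whole domain was left open.

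Sakaue also gave a fixed-parameter-tractable (FPT) algorithm. With $(1/(\beta\gamma\epsilon))^{O(k)}$ trials, it finds $S$ such that

$$F([d])-F(S)\le(1+\epsilon)\,(F([d])-\mathrm{OPT}).\tag{3}$$

This guarantee leaves two questions.

1. The error in (3) scales with $F([d])$, which can be of order $(d/k)\,\mathrm{OPT}$. What *ratio* can be achieved for (1) in FPT time?
2. For (2), the guarantee gives a factor $1+\epsilon$, but one parameter is the smoothness constant of $l$ on all of $\mathbb R^d$. In high-dimensional regression this constant typically grows with $d$. What is achievable from *restricted* constants alone?

### 1.1 Our Contribution

We answer the first question in full and the second for least squares. The proofs are collected in the appendix.

We allow the algorithm to pick $k$ elements and compare it with the best set of size $k^*\le k$. Put $t=k/k^*$ and $c=\beta\gamma$, and define

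$$h(t)=(1-c)(1-e^{-\gamma t})+\gamma ct,\qquad \rho=\rho(\gamma,\beta,t)=\min\{1,\ \max\{ct,\ h(t)\}\}.\tag{4}$$

**Hardness.** Section 3 shows that exceeding $\rho$ requires $(d/k^*)^{\Omega(k^*)}$ queries, even when both ratios hold on the whole domain. In particular, (1) has no FPT approximation scheme unless $\gamma=\beta=1$. The same construction shows that the cost $(1/\epsilon)^{\Theta(k)}$ of (3) is necessary.

**Fixed-parameter approximation.** Section 4 attains $\rho-\epsilon$ with $2^{O(k^*)}d$ queries. For $k=k^*$, this exceeds $1-e^{-\gamma}$ for every $\beta>0$ and small $\epsilon$. For example, at $\gamma=1$ and $\beta=1/2$ the guarantee rises from $0.632$ to $0.816$.

**Sparse least squares.** Section 5 shows that, without the unrestricted smoothness constant, FPT time gives no better factor than polynomial time. The optimal factor is $1/(2\mu-1)$, where $\mu$ is the smallest $2k$-sparse eigenvalue. Only this lower bound needs a complexity assumption.

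### 1.2 Related Work

Without a supermodularity ratio, $1-e^{-\gamma}$ is optimal [14, 20]. Bounded curvature $\alpha$ gives better guarantees [3], and the optimal ratio for submodular functions is then $1-\alpha/e$ [25]. These results do not give our bound, because a weakly modular function can have curvature one [23].

Neagu, Pemmaraju and Adhikari [19] recently sharpened the analysis of batch greedy for weakly modular functions. They also showed that $1-\beta$ cannot replace curvature in the guarantee for greedy. At $\gamma=t=1$, formula (4) reads $1-(1-\beta)/e$. So this replacement does become valid for the optimal ratio once FPT time is allowed.

Our algorithm for (1) combines distorted objectives [14, 25], random choice among the best candidates [5], and sampling proportional to gain [23, 24]. Our lower bound uses the hiding argument of Nemhauser and Wolsey [20], and a continuous profile modeled on the hard function of Harshaw et al. [14].

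For least squares, Axiotis and Sviridenko [2] match the optimal residual by enlarging the support in proportion to the condition number. Lin, Mirrokni and Woodruff [17] show that the exponent of this dependence is optimal for polynomial time, under a small-set expansion hypothesis. Gupte and Vaikuntanathan [12] prove fine-grained lower bounds for general designs. These works do not determine an FPT approximation factor under a sparse eigenvalue condition.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Set functions.** All set functions are monotone and vanish on $\emptyset$. We write $F(S\mid L)=F(S\cup L)-F(L)$ and identify $j$ with $\{j\}$. For $\gamma,\beta\in(0,1]$, the function $F$ is *$(\gamma,\beta)$-weakly modular* if

$$\gamma F(S\mid L)\le\sum_{j\in S}F(j\mid L)\le\beta^{-1}F(S\mid L)\qquad\text{for all }L,S\subseteq[d].\tag{5}$$

We put $\mathrm{OPT}=\max_{|S|\le k^*}F(S)$. Algorithms know $\gamma$ and $\beta$, and access $F$ by value queries. An algorithm is FPT if its cost is a function of $k$ times a fixed polynomial in the input size.

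**Least squares.** A *$\mu$-instance* of (2) has $l(x)=\|y-Ax\|^2$, where $A$ and $y$ are rational, every column of $A$ has norm at most one, and

$$\|Ax\|^2\ge\mu\|x\|^2\qquad\text{whenever }\|x\|_0\le2k.$$

Let $l^*$ be the optimal value of (2). A *$(C,\zeta)$-solution* is a $k$-sparse $x$ with $l(x)\le Cl^*+\zeta\|y\|^2$.

### 2.2 The Complexity Assumption

The randomized exponential time hypothesis (rETH) says that, for some $\xi>0$, no bounded-error algorithm decides 3SAT on $v$ variables in time $O(2^{\xi v})$. We use two published facts.

- **Isolation [7].** Suppose that, for every $\xi>0$, formulas in 3CNF with at most one satisfying assignment can be decided in randomized time $O(2^{\xi v})$. Then rETH fails.
- **Sparsification [15].** For every $\xi>0$, a 3CNF can be written, in time $2^{\xi v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\xi v}$ 3CNFs on the same variables with $O_\xi(v)$ clauses each.

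## 3 Hardness Result

**Theorem 1.** *Fix $\gamma,\beta\in(0,1]$ and $t\ge1$ with $\rho<1$, and fix $\epsilon>0$. There are $\delta,n_0>0$ such that the following holds whenever $k^*\ge n_0$ and $d\ge n_0k^*$.*

*Let a randomized algorithm make at most $(d/k^*)^{\delta k^*}$ queries and output a set of size at most $tk^*$. Then, on some $(\gamma,\beta)$-weakly modular function, its output has value at least $(\rho+\epsilon)\mathrm{OPT}$ with probability at most $(d/k^*)^{-\delta k^*}$.*

Fixing a large $k^*$ and letting $d$ grow rules out every FPT algorithm. We record two further consequences for $k=k^*$.

**Corollary 1.1.** *Suppose that*

$$\beta\ge\beta^*(\gamma):=\frac{1-e^{-\gamma}}{\gamma(2-\gamma-e^{-\gamma})}.$$

*Then $\rho=\beta\gamma$. Hence taking the $k$ best singletons has the optimal ratio among both polynomial-time and FPT algorithms.*

We have $\beta^*(\gamma)<1$ for every $\gamma<1$; for example, $\beta^*(1/2)\approx0.881$. In this region, the one-stage version of Sakaue's multi-stage greedy algorithm cannot be improved.

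**Corollary 1.2.** *Fix $\gamma,\beta$ with $\beta\gamma<1$. For all large $k$ and small $\epsilon$, achieving (3) with probability $2/3$ requires $(1/\epsilon)^{\Omega(k)}$ queries, already for $d=O(k/\epsilon)$.*

**Discussion.** The usual hard functions become constant on large sets, which hides the optimum from large queries. A supermodularity ratio on the whole domain forbids this. For $\gamma,\beta<1$, our function instead becomes *linear* on large sets, with normalized slope $c$. Near the optimum, weak submodularity lets that slope fall to $\gamma c$. These two slopes produce the two branches of (4).

## 4 Fixed-Parameter Approximation

A single element can lose all its value once the optimum is added. A large pool of elements cannot. For any sets $P$ and $X$, condition (5) gives

$$\sum_{j\in P}F(j\mid X)\ \ge\ \gamma\,(F(P)-F(X))\ \ge\ c\sum_{j\in P}F(j)-F(X).\tag{6}$$

Thus a random element of a large pool behaves as if the curvature were $1-c$.

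Choosing randomly from a pool of top-scoring elements is harmless unless optimal elements carry substantial score within the pool. In that case we can sample an optimal element with constant probability, fix it, and restart. Algorithm 1 pursues both possibilities.

Let $M=\lceil8tk/(c\epsilon)\rceil$. We may assume $d\ge M$, since adding elements whose gain is always zero preserves (5).

> **Algorithm 1** (one trial)
>
> 1. Set $B\leftarrow\emptyset$.
> 2. For $n=k^*,k^*-1,\dots,1$, put $G=F(\cdot\mid B)$ and $m=\lceil tn\rceil$, and do the following.
>    - **(a)** Set $s_0(j)=G(j)$. Let $P_0$ consist of $M$ elements with the largest $s_0$, and let $R$ consist of the best $m$ of them. Record $B\cup R$.
>    - **(b)** Set $S_0=\emptyset$. For $i=1,\dots,m$, put $\theta_i=(1-\gamma/n)^{m-i}$ and $s_i(j)=\theta_iG(j\mid S_{i-1})+(1-\theta_i)\,c\,G(j)$. Let $P_i$ consist of $M$ elements of $[d]$ with the largest $s_i$. Set $S_i=S_{i-1}\cup\{j_i\}$ for a uniformly random $j_i\in P_i$. After step $m$, record $B\cup S_m$.
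>    - **(c)** Choose $i=0$ with probability $1/2$, and otherwise choose $i\in[m]$ uniformly. Add to $B$ an element of $P_i$ drawn with probability proportional to $s_i$ (arbitrarily if all scores vanish).
> 3. Record $B$, and return the best recorded set.

**Theorem 2.** *Let $F$ be $(\gamma,\beta)$-weakly modular, let $k\ge k^*\ge1$, and let $0<\epsilon<\rho$. Repeat Algorithm 1*

$$\left\lceil\left(\frac{288\,t^3}{\epsilon^2c^3}\right)^{k^*}\ln\frac1\delta\right\rceil$$

*times. With probability at least $1-\delta$, the best output $S$ satisfies $F(S)\ge(\rho-\epsilon)\mathrm{OPT}$. Each trial uses $O(dk^2)$ queries and outputs at most $k$ elements.*

The proof uses (5) only for $|L|\le2k$ and $|S|\le2M$. For fixed $\gamma,\beta,t,\epsilon$, ratios on sets of size $O(k)$ therefore suffice.

Theorems 1 and 2 also identify the budget needed to approach $\mathrm{OPT}$ in FPT time. It is the least $t$ with $\max\{ct,h(t)\}\ge1$, and it does not depend on the desired accuracy.

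## 5 Sparse Least Squares

Normalized columns bound every restricted smoothness constant by a function of its sparsity level. The next theorem therefore also applies to algorithms that take such constants as parameters.

**Theorem 3.** *Assume rETH. Let $\mu\in(0,1)$ and $C\ge1$ satisfy $C(2\mu-1)<1$. There is $\zeta>0$ such that no randomized FPT algorithm finds a $(C,\zeta)$-solution of every $\mu$-instance with probability $2/3$. If $\mu<1/2$, this remains true under the promise $l^*=0$.*

The reduction encodes a satisfying assignment by a trivariate polynomial, whose restrictions to planes index the columns. It draws on polynomial proof systems [21], the near-transitivity of plane agreement [22], and vector-valued encodings [13]. The additional task here is to control every sparse *real combination* of columns, including on satisfiable instances.

**Theorem 4.** *Fix a rational $\mu\in(1/2,1]$ and $C>1/(2\mu-1)$. A randomized algorithm finds a $(C,\zeta)$-solution of every $\mu$-instance with probability $2/3$, in time polynomial in the input size and $\log(1/\zeta)$.*

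This algorithm takes cutting planes from the quadratic envelope of the sparsity constraint [8] and applies pipage rounding [1]. The analysis writes a dense vector as an average of sparse vectors, as in [6]. Yi and Li [26] use related rounding for ridge regression.

## 6 Conclusion

Formula (4) is the exact FPT threshold for weakly modular maximization, for all ratios and all budgets $k\ge k^*$. Under rETH, $1/(2\mu-1)$ is the exact threshold for sparse least squares, in both FPT and polynomial time. We have not determined the polynomial-time threshold for (1) when $\beta<\beta^*(\gamma)$, and Theorem 4 is limited to quadratic losses.

## References

[1] Ageev, A. and Sviridenko, M. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[2] Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.

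[3] Bian, A., Buhmann, J., Krause, A., and Tschiatschek, S. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

[4] Bogunovic, I., Zhao, J., and Cevher, V. Robust maximization of non-submodular objectives. *AISTATS*, 2018.

[5] Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. *SODA*, 2014.

[6] Cai, T. and Zhang, A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 2014.

[7] Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *JCSS*, 2008.

[8] Carlsson, M., Gerosa, D., and Olsson, C. An unbiased approach to compressed sensing. *Inverse Problems*, 2020.

[9] Das, A. and Kempe, D. Submodular meets spectral. *ICML*, 2011.

[10] Elenberg, E., Khanna, R., Dimakis, A., and Negahban, S. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.

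[11] Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] Gupte, A. and Vaikuntanathan, V. The fine-grained hardness of sparse linear regression. arXiv:2106.03131, 2021.

[13] Guruswami, V., Lin, B., Ren, X., Sun, Y., and Wu, K. Parameterized inapproximability hypothesis under ETH. arXiv:2311.16587, 2023.

[14] Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity. *ICML*, 2019.

[15] Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.

[16] Koana, T., Komusiewicz, C., and Sommer, F. Exploiting $c$-closure in kernelization algorithms for graph problems. *ESA*, 2020.

[17] Lin, H., Mirrokni, V., and Woodruff, D. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[18] Lund, B. and Potukuchi, A. On the list recoverability of randomly punctured codes. *RANDOM*, 2020.

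[19] Neagu, R.-M., Pemmaraju, S., and Adhikari, B. Unified weakly modular function guarantees. arXiv:2612.22912, 2026.

[20] Nemhauser, G. and Wolsey, L. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[21] Polishchuk, A. and Spielman, D. Nearly-linear size holographic proofs. *STOC*, 1994.

[22] Raz, R. and Safra, S. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

[23] Sakaue, S. On maximization of weakly modular functions: Guarantees of multi-stage algorithms, tractability, and hardness. *AISTATS*, 2020; arXiv:1805.11251.

[24] Skowron, P. FPT approximation schemes for maximizing submodular functions. *Inform. Comput.*, 2017.

[25] Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. *SODA*, 2015.

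[26] Yi, S. and Li, Y. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

# Appendix

Sections A–D prove Theorems 1–4, respectively. Auxiliary notation is local to each section. We write $z_+=\max\{z,0\}$.

## A Hardness Result

### A.1 A Continuous Function

Think of $a$ as the selected fraction of a hidden set, and $b$ as the amount selected outside it.

**Lemma A1.** *Let $\gamma,\beta<1$ and $T=(1-c)/(c(1-\gamma))$. There is a function $f$ on $[0,1)\times[0,\infty)$, Lipschitz on each strip $a\le1-\sigma$ with $\sigma>0$, that has the following properties.*

1. *For almost every $x$, we have $\nabla f(x)\ge0$, and every $y\ge x$ satisfies*
$$\beta\langle\nabla f(x),y-x\rangle\le f(y)-f(x)\le\gamma^{-1}\langle\nabla f(x),y-x\rangle.\tag{A1}$$
2. *Almost everywhere on $a\le1/2$, we have $|\partial_af-\partial_bf|=O(a)$, uniformly in $b$.*
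3. *We have $f(0,b)=\max\{cb,h(b)\}$ and $f(a,b)\ge1-(1-a)^\gamma$. For $b\ge T$, we have $f(a,b)=c(a+b)$.*

*Proof.* **Construction.** Put $\psi(a)=(1-a)^\gamma$, $v(b)=1+\gamma cb$, and

$$u(b)=\max\{v(b),\,c(1+b)\}=c(1+b)+c(1-\gamma)(T-b)_+.$$

For $0\le s\le a$, write $\lambda=\psi(a)/\psi(s)$ and define

$$f_0(a,b)=(1-\psi(a))v(b)+\psi(a)h(b),\qquad p_s(a,b)=(1-\lambda)u(b)+\lambda c(s+b).$$

Let $f_1=\max_{0\le s\le a}p_s$ and $f=\max\{f_0,f_1\}$. Taking $s=a$ shows that $f\ge c(a+b)$. Direct substitution gives

$$h'=\gamma(v-h),\qquad f_0(a,b)=(1-\lambda)v(b)+\lambda f_0(s,b).\tag{A2}$$

The function $g_s(b)=f_0(s,b)-c(s+b)$ is concave in $b$. Also $g_s(0)\ge0$, because $1-\psi(s)\ge\gamma s$. Therefore

$$0<b\le b'\ \text{ and }\ g_s(b)\le0\quad\Longrightarrow\quad g_s(b')\le g_s(b).\tag{A3}$$

**The active branch.** Let $s^*(b)=(1-\gamma(T-b)_+)_+$. Differentiation shows that $(u(b)-c(s+b))/\psi(s)$ decreases in $s$ up to $s^*(b)$ and increases afterwards. Hence $f_1=p_{\min\{a,s^*(b)\}}$. Moreover,

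$$\gamma\,(u(b)-c(s+b))\le c(1-s)\qquad\text{for }0<s\le s^*(b),\tag{A4}$$

with equality at $s=s^*(b)$.

The function $h$ is strictly concave, $h'(0)=\gamma>c$, and $h(T)<v(T)-c=cT$. So there is a unique $b_0\in(0,T)$ with $h(b_0)=cb_0$, and $h'(b_0)<c$. By (A2), $\gamma(u(b_0)-cb_0)<c$, which is equivalent to $s^*(b_0)>0$.

For $b\ge b_0$, we thus have $s^*(b)>0$ and $f_0\le p_0$. For $0<b<b_0$, we have $u=v$ and $f_0>p_0$. Property 3 follows.

Both $f_0$ and $f_1$ are nondecreasing and convex in $a$. For $f_1$, this holds because its two pieces have the same slope at $s^*(b)$, by (A4). They are at most $u(b)$, and $u(b)-f(0,b)\le1$. Their slopes in $b$ lie in $[\gamma c,\gamma]$. This proves the Lipschitz claim.

Now let $x=(a,b)$ be a point of differentiability with $a,b>0$ and $b\ne T$. The gradient of $f$ equals that of any differentiable function touching it from below at $x$. One of three cases holds.

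- **(i)** $f=f_1$ and $a\le s^*(b)$. Then $f(x)=c(a+b)$ and $\nabla f=(c,c)$.
- **(ii)** $f=p_s$ with $0<s=s^*(b)<a$. Then $\nabla f=\big(\lambda c\tfrac{1-s}{1-a},\ (1-\lambda)u'(b)+\lambda c\big)$.
- **(iii)** $f=f_0>f_1$ and $b<b_0$. Put $s=0$, so that $\lambda=\psi(a)$. Then $\nabla f=\big(\tfrac{\lambda h'(b)}{1-a},\ (1-\lambda)\gamma c+\lambda h'(b)\big)$.

The gradients are nonnegative. Since $\lambda=1-O(a)$, property 2 follows. It remains to prove (A1). Write $y=(a',b')$ and $\Delta=b'-b$.

**The lower inequality.** In case (i), it follows from $f(y)\ge c(a'+b')$.

In the other cases, define $s'$ by $1-s'=(1-s)(1-a')/(1-a)$. Then $s\le s'\le a'$ and $\psi(a')/\psi(s')=\lambda$. In case (ii), convexity of $u$ gives

$$f(y)-f(x)\ge p_{s'}(y)-p_s(x)\ge(1-\lambda)u'(b)\Delta+\lambda c(s'-s+\Delta)=\langle\nabla f(x),y-x\rangle.$$

In case (iii), (A2) and $u\ge v$ give

$$f(y)\ge(1-\lambda)v(b')+\lambda\max\{f_0(s',b'),\,c(s'+b')\}.$$

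Here $\langle\nabla f(x),y-x\rangle=(1-\lambda)\gamma c\Delta+\lambda h'(b)(s'+\Delta)$. It therefore suffices to show that the maximum above is at least

$$L:=h(b)+\beta h'(b)(s'+\Delta).$$

Put $w=e^{-\gamma b}$. Substitution gives

$$f_0(s',b')-h(b)=w\,f_0(s',\Delta)+(1-w)\,c\,(\gamma\Delta+1-\psi(s')).$$

Also $\beta h'(b)\le wc+(1-w)\gamma c$ and $1-\psi(s')\ge\gamma s'$. Hence

$$f_0(s',b')\ge L+w\,g_{s'}(\Delta).$$

If $g_{s'}(\Delta)\ge0$, we are done. Otherwise (A3) gives $g_{s'}(b')\le g_{s'}(\Delta)\le w\,g_{s'}(\Delta)$, and so

$$c(s'+b')=f_0(s',b')-g_{s'}(b')\ge L.$$

**The upper inequality.** We move first in $a$ and then in $b$. In all three cases, $(1-a)\partial_af(x)\ge\gamma(u(b)-f(x))$. This is (A4) in case (i), and an equality in the other cases. Convexity in $a$ gives

$$f(a',b)-f(x)\le\frac{a'-a}{1-a}\,(u(b)-f(x))\le\gamma^{-1}(a'-a)\,\partial_af(x).$$

Since $\partial_bf(x)\ge\gamma c$, it remains to show that $f(a',\cdot)$ has slope at most $\max\{c,\partial_bf(x)\}$ on $[b,b']$. Every $p_s$ has slope at most $c$ in $b$.

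In case (iii), the claim follows because $\partial_bf_0$ is nonincreasing in both coordinates.

In cases (i) and (ii), we show that $f=f_1$ at every point $(a'',b'')\ge x$. This is already known for $b''\ge b_0$. For $b''<b_0$, take $s\le a$ with $p_s(x)\ge f_0(x)$. In this range $u=v$, so by (A2) the difference $f_0-p_s$ has the sign of $g_s$. Now (A3) gives $p_s(a'',b'')\ge f_0(a'',b'')$. ∎

### A.2 The Set Functions

**Lemma A2.** *Under the assumptions of Theorem 1, there are $\sigma,K>0$ such that the following holds for all large $n$ and all $d\ge n$. There are a function $\phi$ and, for each $n$-set $O\subseteq[d]$, a $(\gamma,\beta)$-weakly modular function $F_O$, such that:*

- *$F_O(S)=\phi(|S|)$ whenever $|S\cap O|\le\sigma n$ or $|S|\ge Kn$;*
- *$\phi(i)<(\rho+\epsilon)F_O(O)$ for all $i\le tn$.*

*Proof.* Put $r=\lceil2\sigma n\rceil$ and

$$a_S=(|S\cap O|-r)_+,\qquad b_S=|S|-a_S,\qquad x_S=(a_S,b_S)/n.$$

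Thus the first $r$ hidden elements count as ordinary elements. Both coordinates are nondecreasing in $S$.

**Case $\gamma,\beta<1$.** Let $\xi$ have a smooth density supported in $[0,\sigma]^2$, and put $\bar f(x)=\mathbb Ef(x+\xi)$. On the strip $a\le1-2\sigma$, this function satisfies (A1) everywhere and has a Lipschitz gradient. At $a=0$, its two partial derivatives differ by $O(\sigma)$. For $\eta>0$, define

$$F_O(S)=\bar f(x_S)-\bar f(0)+\eta|S|/n.$$

For disjoint $L$ and $S$, we claim that

$$\Big|\sum_{j\in S}F_O(j\mid L)-\langle\nabla\bar f(x_L),x_{L\cup S}-x_L\rangle-\frac{\eta|S|}n\Big|\le\frac{\omega|S|}n,\qquad\omega=O(\sigma)+O_\sigma(1/n).$$

If $|L\cap O|\ge r$, the single-element displacements sum to $x_{L\cup S}-x_L$, so only the finite-difference error remains. Otherwise $a_L=0$, and confusing the two directions costs $O(\sigma/n)$ per element.

Choose $\eta$, then $\sigma$, and then $n$, so that $\omega\le\eta\min\{1-\gamma,1-\beta\}$. Then $\gamma\eta\le\eta-\omega$ and $\eta+\omega\le\eta/\beta$. Together with (A1), this proves (5). Monotonicity follows from $\nabla\bar f\ge0$.

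Let $\phi(i)=\bar f(0,i/n)-\bar f(0)+\eta i/n$ and $K=T+1$. Property 3 gives the first assertion. It also gives $\phi(i)\le\rho+\eta t+O(\sigma)$ for $i\le tn$, and $F_O(O)\ge1-O(\sigma^\gamma)$. For small $\eta$ and $\sigma$, the second assertion follows.

**Case $\gamma=1$.** Let $q(S)=1-(1-a_S/n)(1-1/n)^{b_S}$. A new element of $O$ has gain $(1-1/n)^{b_S}/n$. Any other new element has $1-a_S/n$ times this gain. So $q$ is monotone and submodular, and so is

$$F_O(S)=(1-\beta)\min\{q(S),1-\sigma\}+\beta|S|/n.$$

All gains of new elements lie in $[\beta/n,1/n]$, which gives (5). Take $K=1+\ln(1/\sigma)$, and let $\phi$ be the value at $a_S=0$. Then $F_O(O)\ge1-O(\sigma)$, and $\phi(i)\le h(t)+o(1)$ for $i\le tn$.

**Case $\beta=1$.** Let

$$F_O(S)=\frac{\gamma|S|+(1-\gamma)\big(a_S+(b_S-\lceil t\rceil n)_+\big)}n.$$

Each gain of a new element is $\gamma/n$ or $1/n$, and is nondecreasing in $S$. This gives (5). Take $K=\lceil t\rceil+1$, and again let $\phi$ be the value at $a_S=0$. Then $F_O(O)\ge1-O(\sigma)$, and $\phi(i)\le\gamma t$ for $i\le tn$. ∎

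### A.3 The Query Bound

*Proof of Theorem 1.* Put $n=k^*$ and choose $O$ uniformly at random. For a fixed $S$ with $|S|<Kn\le d$,

$$\Pr[\,|S\cap O|>\sigma n\,]\le2^n(Kn/d)^{\sigma n}\le(n/d)^{3\sigma n/4},$$

provided $d/n$ exceeds a suitable constant.

Fix the algorithm's random bits, and run it with the answers $\phi(|S|)$. Its queries and output are then independent of $O$. Take $\delta=\sigma/4$. By a union bound, $F_O$ agrees with $\phi$ on all these sets except with probability $(d/n)^{-\delta n}$. When it agrees, the run on $F_O$ is identical, and its output has value below $(\rho+\epsilon)F_O(O)$. Averaging over the random bits yields a fixed $O$ with the claimed property. ∎

*Proof of the corollaries.* The condition in Corollary 1.1 is a rearrangement of $c\ge h(1)$. If $R$ consists of the $k$ best singletons and $S^*$ is optimal, then $F(R)\ge\beta\sum_{j\in S^*}F(j)\ge c\,\mathrm{OPT}$.

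For Corollary 1.2, take $d=\lfloor c(1-\rho)k/(2\epsilon)\rfloor$. Inequality (B1) below gives $\epsilon F([d])\le(1-\rho)\mathrm{OPT}/2$. So (3) implies the ratio $(1+\rho)/2$, and Theorem 1 applies. ∎

## B Fixed-Parameter Approximation

Let $S^*$ be an optimal set of size $k^*$, and assume $\mathrm{OPT}>0$. By (5), any $k^*$ singleton values sum to at most $\mathrm{OPT}/\beta$. Applying (5) again gives

$$F(X)\le\frac{\max\{|X|,k^*\}}{ck^*}\,\mathrm{OPT}.\tag{B1}$$

In iteration $n$ we have $|B|\le k^*-n$. Since $k-(k^*-n)$ is an integer that is at least $tn$, all recorded sets are feasible. Also $t\le m/n\le2t$.

Consider an iteration that starts with $B\subseteq S^*$ and $|B|=k^*-n$. Put $O=S^*\setminus B$. The function $G=F(\cdot\mid B)$ also satisfies (5). Define

$$e_i=\sum_{j\in P_i\cap O}s_i(j),\qquad\bar e=\frac1m\sum_{i=1}^m\mathbb E\,e_i.$$

The numbers $e_0$ and $\bar e$ depend only on $B$, once a tie-breaking rule is fixed.

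**Lemma B1.** *In such an iteration,*

$$G(R)\ge ct\,G(O)-2te_0,\qquad\mathbb E\,G(S_m)\ge h(t)G(O)-2t\bar e-\frac\epsilon4\mathrm{OPT}.$$

*Proof.* Every element of $R$ has singleton value at least that of every element of $O\setminus P_0$. Hence

$$G(R)\ge\beta\sum_{j\in R}G(j)\ge\frac{\beta m}n\,(\gamma G(O)-e_0),$$

which gives the first bound.

For the second, let $\theta_0=(1-\gamma/n)^m$ and

$$\Phi_i=\theta_iG(S_i)+(1-\theta_i)G(S_i\cup O).$$

Then $\Phi_0=(1-\theta_0)G(O)$ and $\Phi_m=G(S_m)$. Write $S=S_{i-1}$. Since $\theta_i-\theta_{i-1}=\gamma\theta_i/n$,

$$\Phi_i-\Phi_{i-1}=\theta_iG(j_i\mid S)+(1-\theta_i)G(j_i\mid S\cup O)-\frac{\gamma\theta_i}nG(O\mid S).$$

Apply (6) to $G$ with $P=P_i$ and $X=S\cup O$. By (B1), $G(X)\le2t\,\mathrm{OPT}/c$. The choice of $M$ therefore gives

$$\mathbb E[\Phi_i-\Phi_{i-1}\mid S]\ge\frac1M\sum_{j\in P_i}s_i(j)-\frac{\gamma\theta_i}nG(O\mid S)-\frac{\epsilon\,\mathrm{OPT}}{4k}.$$

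Scores are nonnegative, and every score in $P_i$ is at least every score in $O\setminus P_i$. Thus

$$\frac nM\sum_{j\in P_i}s_i(j)\ge\sum_{j\in O}s_i(j)-e_i\ge\gamma\theta_iG(O\mid S)+(1-\theta_i)\gamma c\,G(O)-e_i.$$

The terms in $G(O\mid S)$ cancel. Sum over $i$, using $\frac\gamma n\sum_{i=1}^m\theta_i=1-\theta_0$ and $m\le k$:

$$\mathbb E\,G(S_m)\ge\Big((1-c)(1-\theta_0)+\frac{\gamma cm}n\Big)G(O)-\frac mn\bar e-\frac\epsilon4\mathrm{OPT}.$$

Finally, $\theta_0\le e^{-\gamma t}$ and $t\le m/n\le2t$. ∎

*Proof of Theorem 2.* Put $p=\epsilon^2c^3/(288t^3)$. We show by induction on $n$ that a trial in the state above succeeds with probability at least $p^n$. For $n=0$, it records $B=S^*$.

Suppose first that $e_0+\bar e\le\epsilon\,\mathrm{OPT}/(8t)$. By Lemma B1, one of the two sets recorded in this iteration has expected value at least

$$F(B)+\rho\,G(O)-\frac\epsilon2\mathrm{OPT}\ge\Big(\rho-\frac\epsilon2\Big)\mathrm{OPT}.$$

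By (B1), its value never exceeds $t\,\mathrm{OPT}/c$. It therefore reaches $(\rho-\epsilon)\mathrm{OPT}$ with probability at least $\epsilon c/(2t)\ge p^n$.

Suppose instead that $e_0+\bar e>\epsilon\,\mathrm{OPT}/(8t)$. By (5) and (B1), the total score of any pool is at most $Z=2M\,\mathrm{OPT}/(\beta ck^*)$. Step (c) then picks an element of $O$ with probability at least

$$\frac{e_0+\bar e}{2Z}\ge\frac{\epsilon\beta ck^*}{32tM}\ge p,$$

where we used $M\le9t^2k^*/(c\epsilon)$. The induction hypothesis applies to the enlarged set $B$.

Each trial thus succeeds with probability at least $p^{k^*}$, and independent repetition gives the theorem. ∎

## C Hardness of Sparse Least Squares

The main step is to hide a single sparse null vector in a matrix that nearly preserves, or expands, all other sparse directions.

**Proposition C1.** *Fix $\eta\in(0,1)$. For each integer $N\ge2$, there are $k\ge N$ and a randomized reduction with the following properties. Its input is a 3CNF of sufficiently large size $n$ with at most one satisfying assignment. In time $2^{O_\eta(n\log N/N)}$, it outputs a $\{0,\pm1\}$-matrix $B$ with fewer than $k$ nonzeros per column. With probability at least $0.9$, there is a set $O$ of columns such that*

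$$\|Bx\|^2\ge(1-\eta)k\|x\|^2-\langle\mathbf 1_O,x\rangle^2\qquad\text{whenever }\|x\|_0\le2k,\tag{C1}$$

*and:*

- *if the formula is unsatisfiable, then $O=\emptyset$;*
- *if it is satisfiable, then $|O|=k$ and $B\mathbf 1_O=0$.*

Let $\alpha$ be a sufficiently small absolute multiple of $\eta$. Put

$$D=3N,\qquad J=\lceil32D^2/\alpha^2\rceil,\qquad k=\lceil100DJ^2/\alpha^2\rceil.$$

Let $\mathbb F$ be a prime field of size $q\in((DJ^2k)^2,\,2(DJ^2k)^2]$. Then $\log q=O_\eta(\log N)$.

### C.1 Evaluation Points

Two distinct polynomials *collide* at a point if they take the same value there.

**Lemma C1.** *There is a $k$-set $U\subseteq\mathbb F$ such that every family of at most $J$ vector-valued univariate polynomials of degree below $D$ has fewer than $2DJ$ collision points in $U$.*

*Proof.* Since $q>J^2$, some linear functional maps a given family to distinct scalar polynomials. It preserves collisions, so we need only treat scalar families.

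There are at most $q^{DJ}$ nonempty such families, each with at most $DJ^2$ collision points in $\mathbb F$. A random $k$-set contains $2DJ$ of these points with probability at most $(DJ^2k/q)^{2DJ}<q^{-DJ}$. A union bound finishes the proof. ∎

The set $U$ does not depend on the formula, and can be found by exhaustive search.

### C.2 The Matrix

**An array of occurrences.** Replace the occurrences of each variable by copies joined in a cycle of implications. This preserves the number of solutions and makes every variable occur at most three times. It changes the size by a constant factor; let $n$ now count literal occurrences.

Fix $H\subseteq\mathbb F$ of size $N$. Assign every clause and every variable an independent uniform index in $H$. By Chebyshev's inequality, with probability $1-o(1)$, each pair $(i,j)$ of a clause index and a variable index receives at most $2n/N^2$ occurrences.

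Put $m=\lceil2n/N^3\rceil$. In an array $X:H^3\to\mathbb F^m$, store the occurrences belonging to $(i,j)$ in distinct scalar slots of $X(i,j,\cdot)$. Impose these equations:

- For each clause, the cubic equation saying that it is satisfied. This involves one slice $x_1=i$.
- For each slot, one equation involving its slice $x_2=j$. An unused slot is zero. The first occurrence of a variable satisfies $z^2=z$. Every other occurrence equals the first.

Each slice has at most $N^2m$ equations. The solutions correspond bijectively to satisfying assignments.

**Polynomial certificates.** Identify $X$ with its interpolating polynomial of individual degree below $N$. Let $\mathcal P$ be the space of $\mathbb F^m$-valued bivariate polynomials of individual degree below $D$. Its dimension is $9N^2m$.

For $e\in\{1,2\}$ and $i\in H$, list the equations of the slice $x_e=i$ as the coordinates of a $\mathcal P$-valued map $E_{e,i}$, padding with zeros. This map has degree at most three in the slice. Let $E_e(s,\cdot)$ be the Lagrange interpolation of these maps in $i$, and put $Z(s)=\prod_{i\in H}(s-i)$.

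A *certificate* is a triple $(X,Y_1,Y_2)$ of polynomials $\mathbb F^3\to\mathbb F^m$, with individual degrees below $N$, $D$ and $D$, such that

$$E_e(s,X|_{x_e=s})=Z(s)\,Y_e|_{x_e=s}\qquad(e=1,2)\tag{C2}$$

for all $s$. Setting $s\in H$ shows that $X$ solves the equations. Conversely, if $X$ solves them, then $Z$ divides the left side, and the quotient uniquely determines a $Y_e$ of the allowed degree. So there is exactly one certificate if the formula is satisfiable, and none otherwise.

Both sides of (C2) have degree below $4N$ in $s$. It therefore suffices to check $4N$ values of $s$.

**Labels.** Let $\Pi_s$ be the union of the three planes $x_1=s$, $x_2=s$ and $x_3=s$. A *label at $s\in U$* is a function $\Pi_s\to\mathbb F^{3m}$ that obeys the degree bounds of a certificate on each plane and satisfies (C2) at $s$. There are at most $q^{9D^2m}=2^{O_\eta(n\log N/N)}$ labels at each point.

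For $s\ne s'$, the set $\Pi_s\cap\Pi_{s'}$ consists of six lines. Labels at $s$ and $s'$ are *adjacent* if they agree on these lines. We need three facts.

- **(F1)** The restriction of a label at $s$ to the six lines is a vector-valued polynomial in $s'$ of degree below $D$. This polynomial determines the label. So distinct labels at $s$ collide at fewer than $D$ points $s'$.
- **(F2)** Two distinct nonadjacent labels have common neighbors at fewer than $D$ points. For labels at the same point, this is (F1). Otherwise they differ on one of the six lines. They then agree at fewer than $D$ points of that line, and its point with free coordinate $s''$ lies in $\Pi_{s''}$.
- **(F3)** Any $4N$ pairwise adjacent labels are restrictions of a certificate.

To prove (F3), take a component with degree bound $D'\le D$. Interpolate the planes $x_1=s$ of $D'$ of the labels to a trivariate polynomial. The second and third planes of every label in the clique agree with this polynomial on $D'$ parallel lines, and hence everywhere. The same argument, now using the second planes, handles all first planes. Finally, (C2) holds at $4N$ points.

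**The matrix.** The columns of $B$ are the labels. For a real vector $x$ indexed by labels, let $x_s$ be its part at $s$. Let $\pi_{s'}x_s$ be obtained by adding up entries whose labels have the same restriction to $\Pi_s\cap\Pi_{s'}$. Give $B$ one row for each pair $\{s,s'\}$ and each restriction that occurs, so that

$$\|Bx\|^2=\sum_{\{s,s'\}\subseteq U}\|\pi_{s'}x_s-\pi_sx_{s'}\|^2,\tag{C3}$$

where the sum runs over pairs of distinct points. Each column has $k-1$ nonzeros.

Let $O$ consist of the $k$ restrictions of the certificate if it exists, and let $O=\emptyset$ otherwise. Then $B\mathbf 1_O=0$.

### C.3 The Sparse Eigenvalue Bound

We first exclude cancellation among labels at one point. The subsampling argument is related to that of Lund and Potukuchi [18].

**Lemma C2.** *If $\|x_s\|_0\le2k$ and $E\subseteq U\setminus\{s\}$, then*

$$\sum_{s'\in E}\|\pi_{s'}x_s\|^2\ge(|E|-2\alpha k)\|x_s\|^2.$$

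*Proof.* Let $W=\operatorname{supp}(x_s)$, assumed nonempty. Let $p_{s'}$ be the probability that two independent uniform labels from $W$ are distinct and collide at $s'$. By (F1), $\sum_{s'}p_{s'}\le D$. Call $s'$ *good* if $p_{s'}\le1/(100J^2)$. At most $100DJ^2\le\alpha k$ points are not good.

Draw $J$ independent uniform labels from $W$. Fix a good point and write $p=p_{s'}$. Let $\phi_1,\phi_2,\dots$ be the relative sizes of its collision classes with at least two labels. Then $\sum_i\phi_i^2\le2p$.

Two pairs of draws sharing an index both collide with probability at most $\sum_i\phi_i^3\le(2p)^{3/2}$. Disjoint pairs collide independently. By Bonferroni's inequality, some pair collides at $s'$ with probability at least

$$\binom J2p-\frac{J^3}2(2p)^{3/2}-\frac{J^4}8p^2\ge\frac{J^2p}4.$$

Lemma C1 now gives $\sum_{s'\text{ good}}p_{s'}\le8D/J$.

Drop the terms of the claimed sum that are not good. The remaining quadratic form on $W$ has diagonal entries at least $|E|-\alpha k$. Its off-diagonal entries lie in $[0,D]$ and sum to at most $(2k)^2\cdot8D/J$. Their Frobenius norm is thus at most $kD\sqrt{32/J}\le\alpha k$. ∎

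*Proof of Proposition C1.* Only (C1) remains. Let $x$ be $2k$-sparse and put $\Lambda=\lceil2/\alpha^2\rceil$. Call $s$ *heavy* if $\|x_s\|_0>\Lambda$, and *light* otherwise. At most $\alpha^2k$ points are heavy. Below we repeatedly use $k\ge10^5D^5/\alpha^6$.

For a light point $s'$, (F1) and a row-sum bound give

$$\sum_{s\text{ heavy}}\|\pi_sx_{s'}\|^2\le(\alpha^2k+\Lambda D)\|x_{s'}\|^2\le2\alpha^2k\|x_{s'}\|^2.$$

In (C3), drop the pairs of heavy points. For mixed pairs, use $\|a-b\|^2\ge(1-\alpha)\|a\|^2-\|b\|^2/\alpha$, where $a$ comes from the heavy point. Expand the squares for pairs of light points. Lemma C2, with $E$ the set of other light points, yields

$$\|Bx\|^2\ge(1-O(\alpha))k\|x\|^2-x^\top\Gamma x.\tag{C4}$$

Here $\Gamma$ is the adjacency matrix of the labels in $\operatorname{supp}(x)$ at light points. This graph has at most $2k$ vertices. By (F2), nonadjacent vertices have at most $\Lambda D$ common neighbors.

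We claim that at most $2\alpha^2k^2$ edges have both ends outside $O$. The argument is a standard one for such graphs (compare [16]). If the claim fails, some subgraph outside $O$ has minimum degree above $\alpha^2k$. Let $I$ be a maximum independent set of this subgraph, and put $i_0=\lceil4/\alpha^2\rceil$.

We have $|I|<i_0$. Otherwise $i_0$ neighborhoods would cover at least $4k-i_0^2\Lambda D>2k$ vertices. Hence any $v\in I$ has at least $\alpha^2k-i_0\Lambda D\ge4N$ neighbors that have no other neighbor in $I$. These form a clique, since two nonadjacent ones could replace $v$ and enlarge $I$. By (F3) and uniqueness of the certificate, the clique lies in $O$. This contradiction proves the claim.

By (F1), each label outside $O$ has fewer than $D$ neighbors in $O$. So there are $O(\alpha^2k^2)$ edges not contained in $O$. By the Frobenius bound, they contribute at most $O(\alpha k)\|x\|^2$ to $x^\top\Gamma x$.

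Let $O'$ be the part of $O$ at light points. Since $|O\setminus O'|\le\alpha^2k$, the remaining edges contribute at most

$$\langle\mathbf 1_{O'},x\rangle^2\le\langle\mathbf 1_O,x\rangle^2+2\alpha k\|x\|^2.$$

Substituting into (C4) proves (C1). ∎

### C.4 Proof of Theorem 3

Choose a rational $\lambda\ge0$ with $\lambda>2\mu-1$ and $C\lambda<1$. Take $\lambda=0$ if $\mu<1/2$. For an integer $Y\ge1$, put $\kappa=(1+Y/k)^{-1}$ and

$$l(x)=\kappa\Big(\frac{1-\lambda}k\|Bx\|^2+\lambda\|x\|^2+\frac Yk(\langle\mathbf 1,x\rangle-k)^2\Big).$$

Every nonnegative rational is a sum of four rational squares. So $l(x)=\|y-Ax\|^2$ for rational $A$ and $y$. The columns have norm at most one, and $\|y\|^2=\kappa Yk$.

**The eigenvalue condition.** Let $x$ be a $2k$-sparse unit vector, and put $\omega=|\langle\mathbf 1,x\rangle|/\sqrt k$. Every entry of $\mathbf 1_O-\frac12\mathbf 1$ is $\pm\frac12$. Hence

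$$\frac{\langle\mathbf 1_O,x\rangle^2}k\le\Big(\frac1{\sqrt2}+\frac\omega2\Big)^2\le\frac12+\frac1Y+Y\omega^2.$$

Together with (C1), this gives

$$\|Ax\|^2\ge\kappa\Big(\frac{1+\lambda}2-\eta-\frac1Y\Big).\tag{C5}$$

**The gap.** If the formula is satisfiable, then $l^*\le l(\mathbf 1_O)=\kappa\lambda k$. If it is not, every $k$-sparse $x$, with $\langle\mathbf 1,x\rangle=\theta k$, satisfies

$$l(x)\ge\kappa(1-\eta)k\,\big(\theta^2+Y(\theta-1)^2\big)\ge\kappa k\,\frac{(1-\eta)Y}{1+Y}.$$

Choose $Y$ large, and then $\eta$ and $\zeta$ small, so that

$$\frac{1+\lambda}2-\eta-\frac1Y>\mu,\qquad C\lambda+\zeta Y<\frac{(1-\eta)Y}{1+Y}.$$

For all large $N$, (C5) shows that we have a $\mu$-instance. Moreover, the value of a $(C,\zeta)$-solution decides satisfiability. When $\lambda=0$, satisfiable formulas give $l^*=0$. The algorithm need only succeed on satisfiable instances, since we can limit its running time and check its output.

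**The running time.** Suppose that an FPT algorithm exists, and fix $\xi>0$. Sparsify a 3CNF on $v$ variables that has at most one solution. Each resulting formula has at most one solution and size $O_\xi(v)$.

Choose the constant $N$ so large that the reduction and the algorithm together take time $O(2^{\xi v})$ per formula. This is possible because $k$ is then constant and $(\log N)/N\to0$. After $O(v)$ repetitions per formula to reduce the error, the total time is $2^{2\xi v}\mathrm{poly}(v)$. Since $\xi$ was arbitrary, the isolation theorem contradicts rETH. ∎

## D The Algorithm for Sparse Least Squares

For $w\in\mathbb R^d$ with $\|w\|_0>k$, choose $\tau>0$ so that the numbers $z_j=\min\{1,|w_j|/\tau\}$ sum to $k$. Put

$$V=\tau^2\sum_jz_j(1-z_j),\qquad q_j=\operatorname{sign}(w_j)\,\tau(1-z_j).$$

If $\|w\|_0\le k$, put $\tau=V=0$ and $q=0$.

**Lemma D1.** *Every $k$-sparse $v$ satisfies $\|v-w\|^2-2\langle q,v-w\rangle\ge V$.*

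*Proof.* Assume $\tau>0$. A coordinate outside $\operatorname{supp}(v)$ contributes at least $\tau^2(2z_j-z_j^2)$. A coordinate inside it contributes at least $-q_j^2\ge\tau^2(2z_j-z_j^2)-\tau^2$. The total is at least $\tau^2(k-\sum_jz_j^2)=V$. ∎

**Lemma D2.** *We can sample in polynomial time a $k$-sparse $u$ with $\mathbb Eu=w$ and $\mathbb E\|u-w\|^2=V$ such that, for every integer $N\ge1$,*

$$W:=\mathbb E\|A(u-w)\|^2\le(1+1/N)V+N\tau^2.$$

*If $\tau>0$, then $u$ has exactly $k$ nonzero entries, each of magnitude at least $\tau$.*

*Proof.* If $\tau=0$, take $u=w$. Otherwise, leave the coordinates with integral $z_j$ unchanged. For the others, let $b_j$ be column $j$ of $A$ multiplied by $\operatorname{sign}(w_j)$.

While $n\ge2$ coordinates of $z$ are fractional, choose a fractional pair minimizing $\|b_i-b_j\|$. Averaging over pairs gives $\|b_i-b_j\|^2\le2n/(n-1)$. Replace $(z_i,z_j)$ by $(z_i+\xi,z_j-\xi)$, where $\xi$ has mean zero and takes the two extreme values that keep the pair in $[0,1]^2$.

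Each step makes a coordinate integral. The sum of the coordinates is an integer, so the process ends with an integral vector. Set $u_j=\operatorname{sign}(w_j)\tau z_j$ on the rounded coordinates.

The increments form a martingale. A step contributes $2\tau^2\mathbb E\xi^2\le\tau^2/2$ to $\mathbb E\|u-w\|^2=V$, conditionally on the past. It contributes at most $n/(n-1)$ times as much to $W$. This factor is at most $1+1/N$ when $n>N$. At most $N$ other steps occur, and their factor is at most two. ∎

*Proof of Theorem 4.* Let $x^*$ be optimal and assume $y\ne0$. Put $\chi=2\mu-1$ and $\zeta'=\zeta\|y\|^2/C$.

Apply the eigenvalue condition to $x^*-u$ and take expectations:

$$\|A(x^*-w)\|^2\ge\mu\|x^*-w\|^2+\mu V-W.$$

Expand $l(x^*)$ around $w$ and use Lemma D1. With $p(w)=\nabla l(w)+2\mu q$, this gives

$$l(w)+2\mu V-W\le l^*+\langle p(w),w-x^*\rangle.\tag{D1}$$

**Finding $w$.** We have $\|x^*\|\le\|y\|/\sqrt\mu$. Take a ball around the origin that contains the unit ball around $x^*$. On this ball, $\|p\|\le P$ for some $P$ of polynomial bit length.

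Run the central-cut ellipsoid method [11]. At a center outside the ball, cut by a halfspace containing the ball. At a center $w$ inside it, record $w$ and keep the halfspace $\{v:\langle p(w),v-w\rangle\le0\}$. Stop if $p(w)=0$.

If every recorded $w$ had $\langle p(w),w-x^*\rangle>\zeta'$, the ball of radius $\min\{1,\zeta'/P\}$ around $x^*$ would survive all cuts. The volume bound rules this out after polynomially many steps. So some recorded $w$ has $\langle p(w),w-x^*\rangle\le\zeta'$. We apply the remaining steps to every recorded point and return the best result.

**Rounding.** Fix an integer $N>1/\chi$ such that

$$C_N:=\frac{(1+1/N)^2}{\chi-1/N}\quad\text{satisfies}\quad C_N(1+2/N)\le C.$$

For the point just found, (D1) and Lemma D2 give

$$l(w)+(\chi-1/N)V\le l^*+\zeta'+N\tau^2.$$

Also $\mathbb E\,l(u)=l(w)+W$. By Markov's inequality, with probability at least $2/3$, the best of $O(N)$ samples has value at most $(1+1/N)\,\mathbb E\,l(u)$. It then satisfies

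$$l(u)\le C_N(l^*+\zeta'+2N\tau^2).$$

If $N^2\tau^2\le l^*+\zeta'$, then $l(u)\le C(l^*+\zeta')$, as required.

Otherwise $\tau>0$, and both $l^*$ and $l(u)$ are at most a constant times $\tau^2$. Therefore

$$\|u-x^*\|^2\le\frac{2l(u)+2l^*}\mu\le J\tau^2$$

for an integer $J$ depending only on $\mu$ and $C$. The vector $u$ has $k$ entries of magnitude at least $\tau$, and at most $J$ of them lie outside $\operatorname{supp}(x^*)$. Hence $\operatorname{supp}(x^*)$ is obtained from $\operatorname{supp}(u)$ by at most $J$ deletions and $J$ insertions.

The algorithm always solves least squares on all such supports of size at most $k$. There are $d^{O(J)}$ of them, and in this last case one is optimal. ∎
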